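# Convergence with Finite Length of the Sequential Truncated QP Method on Convex and Related Problems

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Sequential quadratic programming (SQP) is a standard tool of constrained nonlinear optimization. For large problems its subproblems are solved by an iteration that is stopped early, as proposed by Dembo and Tulowitzki [11]. Yabe, Yamaki and Takahashi [18] combined such a stopping rule with the line search of Han [12] in their sequential truncated QP (STQP) method. Allowing any bounded and uniformly positive definite matrices $B_k$, they proved that the search directions $d^k$ tend to zero. Accumulation points are then Karush-Kuhn-Tucker (K-K-T) points, and they are optimal if the problem is convex. Later inexact SQP methods, such as [7], need less from the constraints, but their global theory also concerns residuals and accumulation points.

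Convergence of the iterates themselves is harder to obtain, and it can fail for descent methods on smooth nonconvex functions [1]. Three approaches are known.

The first assumes a Kurdyka-Łojasiewicz inequality. See [1], Bolte and Pauwels [4] for SQP methods, and the recent framework of Xu, Li and Pong [17]. Smooth convex functions need not satisfy this inequality [3], [5].

The second uses convexity and Fejér monotonicity [6], [8], [15]. It needs a summability condition on the metrics, typically $B_{k+1}\preceq(1+\eta_k)B_k$ with $\sum\eta_k<\infty$. Bounds on the eigenvalues of $B_k$ do not imply such a condition.

The third uses the finite length of bounded self-contracted curves [9], [13], [16]. It applies to several methods for convex problems when the metric is fixed [2]. The relaxed notions of Daniilidis, Deville and Durand-Cartagena [10] give finite length in the plane, or when a relaxation parameter is below $1/n$. Their weaker notion admits bounded curves of infinite length in $R^3$.

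In this paper, we show that for convex problems neither a Łojasiewicz inequality nor a summability condition is needed. Under the hypotheses of [18], which include solvable subproblems and multipliers bounded by the penalty parameter, we strengthen $\|d^k\|\to0$ to

$$\sum_{k=1}^\infty\|d^k\|<\infty ,$$

so that the whole sequence converges to a solution. The method is unchanged, the matrices may vary arbitrarily between their bounds, and the ratio of these bounds is unrestricted. To our knowledge this is new even for unconstrained problems with exactly solved subproblems.

Theorem 2 proves the result under a local geometric condition at one accumulation point. This condition also covers nonconvex problems that become convex after a bi-Lipschitz change of variables. Given an error bound for the constraints, it covers problems whose feasible level sets are convex or uniformly prox-regular. For convex problems with globally Lipschitz gradients, Theorem 3 replaces the compact level set of [18] by the existence of a minimizer of the merit function, and bounds the length in terms of the starting point. We claim no finite length for general nonconvex problems. The main tool is Theorem 1, a length bound for sequences in which each point is separated from the convex hull of the later ones.

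We study the problem

(NLP)

$$\text{minimize } f(x)\quad\text{subject to}\quad g_i(x)\le0,\ i=1,\dots,m,\qquad h_j(x)=0,\ j=1,\dots,l,$$

where $x\in R^n$. Its feasible set is $\mathcal F$, and the Jacobians of $g=(g_i)$ and $h=(h_j)$ are $\nabla g$ and $\nabla h$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the 1-norm and conv for the convex hull.

## 2 Sequential Truncated QP Method

The method of [18] measures progress by the merit function

$$\theta(x)=f(x)+rp(x),\qquad p(x)=\max(0,g_1(x),\dots,g_m(x),|h_1(x)|,\dots,|h_l(x)|).$$

(STQP method)

**Step 0.** Choose $x^1$ and parameters $r>0$, $\varepsilon_1,\dots,\varepsilon_4\ge0$, $0<\nu<1/2$, $0<\tau<1$. Put $k=1$.

**Step 1.** Choose a symmetric matrix $B_k$. Compute $(d,\lambda,\mu)=(d^k,\lambda^{k+1},\mu^{k+1})$ such that

$$\|B_kd+\nabla f(x^k)+\nabla g(x^k)^T\lambda+\nabla h(x^k)^T\mu\|\le\varepsilon_1\|d\|,\tag{1}$$

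$$|\lambda^T(g(x^k)+\nabla g(x^k)d)|\le\varepsilon_2\|d\|^2,\qquad|\mu^T(h(x^k)+\nabla h(x^k)d)|\le\varepsilon_3\|d\|^2,\tag{2}$$

$$|h_j(x^k)+\nabla h_j(x^k)^Td|\le\varepsilon_4\|d\|^2\ \ (j=1,\dots,l),\qquad g(x^k)+\nabla g(x^k)d\le0,\qquad\lambda\ge0.\tag{3}$$

**Step 2.** Stop if $(x^k,\lambda^{k+1},\mu^{k+1})$ is a K-K-T triple of Problem NLP.

**Step 3.** Let $\alpha_k$ be the largest $\alpha\in\{1,\tau,\tau^2,\dots\}$ with

$$\theta(x^k+\alpha d^k)\le\theta(x^k)-\nu\alpha(d^k)^TB_kd^k.\tag{4}$$

**Step 4.** Put $x^{k+1}=x^k+\alpha_kd^k$, increase $k$ by one and return to Step 1.

If $d^k=0$, conditions (1)–(3) make the method stop in Step 2. We consider only infinite runs, so $d^k\neq0$ for all $k$.

## 3 Length of Separated Sequences

This section is purely geometric. We argue by induction on the dimension, and for this we need a class of sequences that survives projection along a direction almost parallel to the separating hyperplanes.

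Fix $0<c\le1$ and let $\eta\ge0$. An *$\eta$-chain* in a Euclidean space consists of points $w_0,\dots,w_N$, times $t_0<\dots<t_N$ and vectors $u_0,\dots,u_{N-1}$ of norm at most one such that, with $\sigma_k=t_{k+1}-t_k$,

$$\|w_{k+1}-w_k\|\le\sigma_k,\qquad u_k^T(w_j-w_k)\ge c\sigma_k-\eta(t_j-t_k)\qquad(0\le k<j\le N).\tag{5}$$

In particular $\|w_j-w_k\|\le t_j-t_k$, and consecutive members of a chain again form a chain. For $\beta\ge0$, a point $z$ is a *$\beta$-target on $[a,b]$* if

$$u_k^T(z-w_k)\ge c\sigma_k-\beta\qquad(a\le k<b).$$

A convex combination of targets is a target, with the same combination of the numbers $\beta$. By (5), a point $w_j$ with $j\ge b$ is an $\eta(t_j-t_a)$-target on $[a,b]$.

We shall prove the following statement for every $q\ge0$.

**(H$_q$)** There are $0<\eta_q\le1$ and $C_q\ge1$, depending only on $q$ and $c$, with the following property. If $z$ is a $\beta$-target on $[0,N]$ for an $\eta_q$-chain in dimension $q$, and $\|w_0-z\|\le\beta$, then $t_N-t_0\le C_q\beta$.

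Statement (H$_0$) holds with $\eta_0=c/2$ and $C_0=1$, because (5) then forces $N=0$. In Lemmas 1–3 we let $q\ge1$ and assume (H$_{q-1}$). Put

$$\omega=\min\Big(\frac{\eta_{q-1}}2,\frac1{2C_{q-1}}\Big),\qquad\xi=\frac{\omega}{8C_{q-1}}.$$

Cover the unit sphere of $R^q$ by $J$ sets of diameter at most $\xi$, and put

$$K=\frac2\xi\Big(\frac6c\Big)^J,\qquad\gamma=\frac12(K+2)^{-q-1}.$$

Note that $\gamma\le\xi/8$. The chains in the three lemmas are $\eta$-chains in $R^q$ with $\eta\le\omega$.

First, a chain that comes close to the midpoint of two targets cannot go much further.

**Lemma 1** *Let $e$ be a unit vector and $\rho>0$. If $\|w_a-o\|\le\xi\rho$ and both points $o\pm\rho e$ are $\xi\rho$-targets on $[a,b]$, then $t_b-t_a<\rho$.*

Proof. Let $b'$ be the first index in $[a,b]$ with $t_{b'}-t_a>\omega\rho/2$, or $b'=b$ if there is none. Put $T=t_{b'}-t_a$. For $a\le k<b'$ we have $\|w_k-o\|\le\xi\rho+\omega\rho/2$, so the two target inequalities give

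$$\rho\,|u_k^Te|\le u_k^T(o-w_k)+\xi\rho\le\omega\rho .$$

Let $P$ be the orthogonal projection onto $e^\perp$. For these $k$ and every vector $v$,

$$(Pu_k)^TPv\ge u_k^Tv-\omega\|v\|.$$

Hence $Pw_a,\dots,Pw_{b'}$, with the same times and the vectors $Pu_k$, form a $2\omega$-chain in dimension $q-1$. The midpoint $o$ is a $\xi\rho$-target and $\|o-w_k\|\le\xi\rho+T$. So $Po$ is a $(2\xi\rho+\omega T)$-target of the projected chain, and it lies within $\xi\rho$ of $Pw_a$. By (H$_{q-1}$),

$$T\le C_{q-1}(2\xi\rho+\omega T)\le\frac{\omega\rho}4+\frac T2 .$$

Thus $T\le\omega\rho/2$, which implies $b'=b$ and $t_b-t_a<\rho$. ∎

The next two lemmas use the provisional bound

$$\eta(t_j-t_k)\le\gamma\|w_j-w_k\|\qquad(0\le k<j\le N),\tag{6}$$

which will be verified afterwards. Lemma 2 takes the place of Fejér monotonicity.

**Lemma 2** *Assume (6). If $z$ is a $\beta$-target on $[a_0,b_0]$ and $\|w_{a_0}-z\|\le\beta$, then $\|w_k-z\|\le K\beta$ for $a_0\le k\le b_0$.*

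Proof. We may take $z=0$. The target inequality gives $c\sigma_k\le\|w_k\|+\beta$, and so

$$\|w_{k+1}\|\le\frac3c\max(\|w_k\|,\beta)\qquad(a_0\le k<b_0).\tag{7}$$

This settles the case $\beta=0$. Let $\beta>0$, and suppose that $\|w_k\|>K\beta$ for some $k\in[a_0,b_0]$.

For $i=0,\dots,J$, let $k_i$ be the first index from $a_0$ on with $\|w_{k_i}\|\ge(2\beta/\xi)(6/c)^i$. By (7), $k_0<\dots<k_J$ and $\|w_{k_{i+1}}\|\ge2\|w_{k_i}\|$. Two of these $J+1$ points have directions within $\xi$ of each other. Call them $w_a$ and $w_b$, with $a<b$, and put

$$\rho=\|w_a\|,\qquad e=w_b/\|w_b\|,\qquad o=\rho e .$$

Then $\|w_a-o\|\le\xi\rho$, $\|w_b\|\ge2\rho$ and $\beta\le\xi\rho/2$.

The point $o-\rho e=0$ is a $\beta$-target on $[a,b]$. By (6), $w_b$ is a $2\gamma\|w_b\|$-target there. The point $o+\rho e$ is the convex combination of $0$ and $w_b$ with weight $2\rho/\|w_b\|$ on $w_b$. So it is a $(\beta+4\gamma\rho)$-target, and $\beta+4\gamma\rho\le\xi\rho$.

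Lemma 1 now gives $t_b-t_a<\rho$. This contradicts $\|w_b-w_a\|\ge\rho$. ∎

Next we show that, seen from any point of the chain, the later points lie in a uniformly pointed cone.

**Lemma 3** *Assume (6). For each $k<N$ there is a unit vector $v_k$ such that*

$$v_k^T(w_j-w_k)\ge\gamma\|w_j-w_k\|\ge\tfrac12\gamma c\sigma_k\qquad(k<j\le N).$$

Proof. Put $\rho_j=\|w_j-w_k\|$. By (5) and (6), $c\sigma_k\le2\rho_j$. This is the second inequality, and it shows that the unit vectors $e_j=(w_j-w_k)/\rho_j$ are defined.

Consider $v=\sum_{i=1}^s\pi_ie_{j_i}$, where $k<j_1<\dots<j_s$, $\pi_i>0$ and $\sum\pi_i\le1$. We claim that

$$\pi_1\le(K+1)(\|v\|+\gamma).\tag{8}$$

Let $H=\sum_i\pi_i/\rho_{j_i}$ and

$$z=w_k+\frac vH=\sum_{i=1}^s\frac{\pi_i}{H\rho_{j_i}}\,w_{j_i}.$$

By (6), $w_{j_i}$ is a $\gamma\rho_{j_i}$-target on $[k,j_1]$. Hence the convex combination $z$ is a $(\gamma/H)$-target there. Lemma 2 with $\beta=(\|v\|+\gamma)/H$ yields $\rho_{j_1}\le(K+1)\beta$. Since $\pi_1\le H\rho_{j_1}$, the claim follows.

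Now let $v$ be the point of least norm in $\operatorname{conv}\{e_j: j>k\}$. By Carathéodory's theorem it has the above form with $s\le q+1$ and $\sum\pi_i=1$. Put $Q_0=\|v\|+\gamma$ and $Q_i=Q_0+\pi_1+\dots+\pi_i$. Applying (8) to $v$ with its first $i$ terms removed gives $\pi_{i+1}\le(K+1)Q_i$, so $Q_{i+1}\le(K+2)Q_i$. Therefore

$$1\le Q_s\le(K+2)^{q+1}(\|v\|+\gamma),$$

that is, $\|v\|\ge\gamma$. The least-norm property gives $v^Te_j\ge\|v\|^2$ for all $j>k$, so $v_k=v/\|v\|$ is as required. ∎

We can now close the induction. The potential used below is a discrete mean width, as in [9] and [13]. Induction on the dimension was used for self-contracted curves in [16].

**Theorem 1** *For every $q\ge1$ and $0<c\le1$ there is a constant $C(q,c)$ with the following property. Let $w_0,\dots,w_N,z\in R^q$ and $\sigma_0,\dots,\sigma_{N-1}>0$ satisfy*

$$\|w_{k+1}-w_k\|\le\sigma_k,\qquad\operatorname{dist}\big(w_k,\operatorname{conv}\{w_{k+1},\dots,w_N,z\}\big)\ge c\sigma_k\qquad(0\le k<N).$$

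*Then $\sum_{k<N}\sigma_k\le C(q,c)\|w_0-z\|$.*

Proof. Let $u_k$ be the unit vector pointing from $w_k$ to its projection on the convex hull above. With $t_k=\sum_{i<k}\sigma_i$ we obtain a $0$-chain for which $z$ is a $0$-target. So the theorem follows from (H$_q$) with $\beta=\|w_0-z\|$. It remains to deduce (H$_q$) from (H$_{q-1}$).

Let $V$ be a finite set of unit vectors such that every unit vector is within $\gamma/2$ of one of them. Put

$$C_q=\frac{8|V|K}{\gamma c},\qquad\eta=\eta_q=\min\Big(\omega,\frac{c\gamma}{6C_q}\Big).$$

We prove (H$_q$) with these constants by induction on $N$. The case $N=0$ is trivial. Let $N\ge1$, and assume the assertion for chains with fewer steps.

We first verify (6). Let $k<j$, $T=t_j-t_k$ and $\rho=\|w_j-w_k\|$. By (5), $\sigma_k\le(\rho+\eta T)/c$. The chain $w_{k+1},\dots,w_j$ has fewer than $N$ steps. The point $w_j$ is an $\eta T$-target for it, and $\|w_{k+1}-w_j\|\le\rho+\sigma_k$. Hence

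$$T\le\sigma_k+C_q(\rho+\sigma_k+\eta T)\le\frac{3C_q}c(\rho+\eta T).$$

It follows that $\eta T\le\frac\gamma2(\rho+\eta T)$, and so $\eta T\le\gamma\rho$. This is (6).

Now let $z$ and $\beta$ be as in (H$_q$), and define

$$W_k=\sum_{v\in V}\ \min_{k\le j\le N}v^T(w_j-z).$$

Each term is nondecreasing in $k$, and $|W_k|\le|V|K\beta$ by Lemma 2. For $k<N$, choose $v\in V$ within $\gamma/2$ of the vector $v_k$ of Lemma 3. Then

$$v^T(w_j-w_k)\ge\tfrac12\gamma\|w_j-w_k\|\ge\tfrac14\gamma c\sigma_k\qquad(j>k).$$

Hence $W_{k+1}-W_k\ge\gamma c\sigma_k/4$. Summing over $k$ gives $t_N-t_0\le C_q\beta$. ∎

For unconstrained problems the theorem applies at once. The descent condition in the following corollary is the one used in [1] for analytic functions.

**Corollary 1** *Let $F:R^n\to R$ be convex with a minimizer $z$, and let $0<c\le1$. Suppose that for each $k$ there is a nonzero subgradient $v^k$ of $F$ at $x^k$ with*

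$$F(x^k)-F(x^{k+1})\ge c\|v^k\|\,\|x^{k+1}-x^k\|.$$

*Then $\sum_k\|x^{k+1}-x^k\|\le C(n,c)\|x^1-z\|$.*

Proof. Discard the steps of length zero. The convex set $\{y:F(y)\le F(x^{k+1})\}$ contains $z$ and all points after $x^k$. Each $y$ in this set satisfies

$$\|v^k\|\,\|y-x^k\|\ge F(x^k)-F(y)\ge c\|v^k\|\,\|x^{k+1}-x^k\|.$$

So Theorem 1 applies to every finite initial part of the sequence. ∎

## 4 Global Convergence

We return to the STQP method and make the following assumptions.

(A1) The functions $f$, $g_i$ and $h_j$ have locally Lipschitz gradients.

(A2) Step 1 can be carried out at every iteration.

(A3) There are $M_1,M_2>0$ with $M_1\|v\|^2\le v^TB_kv\le M_2\|v\|^2$ for all $v$ and $k$.

(A4) $\|\lambda^{k+1}\|_1+\|\mu^{k+1}\|_1\le r$ for all $k$.

(A5) $\bar\varepsilon:=\varepsilon_1+\varepsilon_2+\varepsilon_3+r\varepsilon_4<(1-\nu)M_1$.

These follow from the hypotheses of [18], which require $C^2$ data, $\bar\varepsilon<(1/2-\nu)M_1$ and a compact level set $\{x:\theta(x)\le\theta(x^1)\}$.

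Write $\theta_k=\theta(x^k)$, $y^k=x^k+d^k$ and

$$\ell_k(x)=f(x)+(\lambda^{k+1})^Tg(x)+(\mu^{k+1})^Th(x),\qquad\Gamma_k=\theta_k-\ell_k(x^k).$$

By (A4), $\ell_k\le\theta$ everywhere, so $\Gamma_k\ge0$. We begin with estimates for one iteration. The step size bound follows the argument of [18].

**Lemma 4** *Let $G$ be a convex set containing $x^k$ and $y^k$, on which the gradients of $f,g_i,h_j$ have Lipschitz constant $M_3>0$. Then Step 3 is well defined and $\theta_{k+1}<\theta_k$. With $\delta_k=\sqrt{\theta_k-\theta_{k+1}}$, we have*

$$\|d^k\|\le A\delta_k,\qquad\|\nabla\ell_k(x^k)\|\le A\delta_k,\qquad\Gamma_k\le A\delta_k^2,\tag{9}$$

$$p(y^k)\le A\delta_k^2,\qquad\theta(y^k)\le\theta_k+A\delta_k^2,\tag{10}$$

$$\theta(y)\ge\theta_k-A(\delta_k^2+\|y-x^k\|^2)\qquad(y\in G),\tag{11}$$

*where $A\ge1$ depends only on $M_1,M_2,M_3,r,\nu,\tau$ and $\varepsilon_1,\dots,\varepsilon_4$.*

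Proof. Write $x=x^k$, $d=d^k$ and $B=B_k$. Multiply the vector in (1) by $d^T$ and use (2). This gives

$$\nabla f(x)^Td\le-d^TBd+rp(x)-\Gamma_k+(\varepsilon_1+\varepsilon_2+\varepsilon_3)\|d\|^2.\tag{12}$$

For $0\le\alpha\le1$, condition (3) gives

$$p(x+\alpha d)\le(1-\alpha)p(x)+\alpha\varepsilon_4\|d\|^2+\tfrac12M_3\alpha^2\|d\|^2.\tag{13}$$

With $\Lambda=(1+r)M_3/2$ we obtain

$$\theta(x+\alpha d)\le\theta_k-\alpha\big(d^TBd-\bar\varepsilon\|d\|^2+\Gamma_k\big)+\Lambda\alpha^2\|d\|^2.\tag{14}$$

So (4) holds whenever $\Lambda\alpha\le(1-\nu)M_1-\bar\varepsilon$, and

$$\alpha_k\ge\alpha^*:=\tau\min\Big(1,\frac{(1-\nu)M_1-\bar\varepsilon}{\Lambda}\Big).$$

Then (4) gives $\delta_k^2\ge\nu\alpha^*M_1\|d\|^2$. Inequality (14) with $\alpha=\alpha_k$ gives $\Gamma_k\le\delta_k^2/\alpha^*+\Lambda\|d\|^2$. Condition (1) gives $\|\nabla\ell_k(x)\|\le(M_2+\varepsilon_1)\|d\|$. This proves (9).

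Taking $\alpha=1$ in (13) and (14) proves (10). Finally, for $y\in G$,

$$\theta(y)\ge\ell_k(y)\ge\theta_k-\Gamma_k-\|\nabla\ell_k(x)\|\,\|y-x\|-\Lambda\|y-x\|^2,$$

and (11) follows from (9) after enlarging $A$. ∎

By (12), $(M_1-\bar\varepsilon)\|d^k\|^2\le\|\nabla f(x^k)\|\|d^k\|+rp(x^k)$. Thus $d^k$ is bounded as long as $x^k$ lies in a given bounded set, and one ball $G$ and one constant $A$ serve for all such $k$.

In particular, let $\bar x$ be an accumulation point. Then $\theta_k$ decreases to $\theta(\bar x)$, so $\delta_k\to0$, and $d^k\to0$ along any subsequence converging to $\bar x$. Using (A4) to pass to the limit in (1)–(3), we recover the conclusion of [18] that $\bar x$ is a K-K-T point.

Theorem 1 cannot be applied to the iterates directly. Since $\theta$ is nonsmooth, the distance from $x^k$ to the next level set may be far smaller than $\|d^k\|$. The following lemma overcomes this by selecting a subsequence. It also allows the iterates to be replaced by nearby points of a set $X$.

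**Lemma 5** *Let $\bar x\in X\subset R^n$ with $\theta(\bar x)\le\theta_k$ for all $k$, and put $S_t=\{x\in X:\theta(x)\le t\}$. Let $A,\kappa\ge1$, let $\Phi:X\to R^q$ be $\kappa$-Lipschitz, and let $\bar k\le\infty$. Suppose that for each $k<\bar k$ inequality (11) holds for all $y\in X$, and that there is $z^k\in X$ with*

$$\|x^{k+1}-x^k\|\le A\delta_k,\qquad\|z^k-x^k\|\le A\delta_k,\qquad\theta(z^k)\le\theta_k+A\delta_k^2,\tag{15}$$

$$\operatorname{dist}(z^k,S_t)\le\kappa\operatorname{dist}\big(\Phi(z^k),\operatorname{conv}\Phi(S_t)\big)\qquad(t\ge\theta(\bar x)).\tag{16}$$

*Then*

$$\sum_{k<\bar k}\delta_k\le CR,\qquad R=\|x^1-\bar x\|+\sqrt{\theta_1-\theta(\bar x)},$$

*where $C$ depends only on $A$, $\kappa$ and $q$.*

Proof. We may assume that $\bar k$ is finite. Let $b=\lceil64A^3\rceil$, and divide the positive integers into consecutive blocks $I_1,I_2,\dots$ of $b$ indices each. Put $E_a=(\sum_{k\in I_a}\delta_k^2)^{1/2}$. Then $E_a\le R$ and $\sum_{k\in I_a}\delta_k\le\sqrt b\,E_a$.

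Call $a\ge2$ *regular* if $E_a\le2E_{a-1}$ and $E_a\le2E_{a+1}$. If $E_a>2E_{a+1}$ and $a+1$ is not regular, then $E_{a+1}>2E_{a+2}$. So a run of consecutive nonregular indices $a\geq 2$ splits into a part on which $E_a$ at least doubles at each step, followed by a part on which it at least halves. The sum of $E_a$ over the run is therefore at most four times its largest term.

Let $a_0$ be the first regular index, and let $a_{i+1}$ be the first regular index with $a_{i+1}\ge a_i+2$, as long as these exist. Let $k_i$ minimize $\delta_k$ over $I_{a_i}$, and put $\Delta_i=\sqrt{\theta_{k_i}-\theta_{k_{i+1}}}$. We have $E_a\le\Delta_i$ for $a_i<a<a_{i+1}$. By regularity, $E_{a_i}$ and $E_{a_{i+1}}$ are at most $2\Delta_i$. Hence

$$\max(\delta_{k_i},\delta_{k_{i+1}})\le\frac{2\Delta_i}{\sqrt b},\qquad\sum_{k_i\le k<k_{i+1}}\delta_k\le9\sqrt b\,\Delta_i .\tag{17}$$

In the same way, the sum of $\delta_k$ over $k<k_0$ is at most $6\sqrt bR$. The same bound holds for the sum from the last $k_i$ on, if there is a last one, and for the whole sum if no index is regular.

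We may therefore assume that $k_0$ exists and $k_0<\bar k$. Let $k_0,\dots,k_N$ be the selected indices below $\bar k$. Since every $\Delta_i$ is at most $R$,

$$\sum_{k<\bar k}\delta_k\le15\sqrt b\,R+9\sqrt b\sum_{i<N}\Delta_i .\tag{18}$$

Write $z_i=z^{k_i}$. Fix $i<N$ and put $t=\theta_{k_i}-\Delta_i^2/2$. Then $\theta(\bar x)\le\theta_{k_{i+1}}\le t$. For $i<j\le N$, (15) and (17) give

$$\theta(z_j)\le\theta_{k_j}+\frac{4A}b\Delta_{j-1}^2\le\theta_{k_{j-1}}-\frac12\Delta_{j-1}^2\le t .$$

So $S_t$ contains $\bar x$ and $z_{i+1},\dots,z_N$.

For $y\in S_t$, (11) and (17) give

$$A\|y-x^{k_i}\|^2\ge\tfrac12\Delta_i^2-A\delta_{k_i}^2\ge\tfrac14\Delta_i^2 .$$

Moreover, $\|z_i-x^{k_i}\|\le2A\Delta_i/\sqrt b\le\Delta_i/(4\sqrt A)$. Hence $\operatorname{dist}(z_i,S_t)\ge\Delta_i/(4\sqrt A)$, and (16) yields

$$\operatorname{dist}\big(\Phi(z_i),\operatorname{conv}\{\Phi(z_{i+1}),\dots,\Phi(z_N),\Phi(\bar x)\}\big)\ge\frac{\Delta_i}{4\kappa\sqrt A}.$$

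On the other hand, (15) and (17) give

$$\|\Phi(z_{i+1})-\Phi(z_i)\|\le\sigma_i:=10\kappa A\sqrt b\,\Delta_i .$$

Theorem 1 thus applies with $c=1/(40\kappa^2A^{3/2}\sqrt b)$, and

$$\sum_{i<N}\sigma_i\le C(q,c)\,\kappa\,\|z_0-\bar x\|\le C(q,c)\,\kappa\,(1+7A\sqrt b)R .$$

Substituting this in (18) completes the proof. ∎

The lemma leads to the following condition at a feasible point $\bar x$.

(C) There are a compact set $X\ni\bar x$, a closed ball $U$ of positive radius centered at $\bar x$, a number $\kappa\ge1$ and a $\kappa$-Lipschitz map $\Phi:X\to R^q$ such that, with $S_t=\{x\in X:\theta(x)\le t\}$,

$$\operatorname{dist}(x,X)\le\kappa p(x)\qquad(x\in U),\tag{19}$$

$$\operatorname{dist}(x,S_t)\le\kappa\operatorname{dist}\big(\Phi(x),\operatorname{conv}\Phi(S_t)\big)\qquad(x\in X\cap U,\ t\ge\theta(\bar x)).\tag{20}$$

We give three sufficient conditions for (C). The first includes every convex problem and involves no constraint qualification. The other two use the *error bound* $\operatorname{dist}(x,\mathcal F)\le\text{const}\cdot p(x)$ for $x$ near $\bar x$, which holds under the Mangasarian-Fromovitz condition at $\bar x$ [14].

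**Lemma 6** *Condition (C) holds at a feasible point $\bar x$ in each of the following cases.*

*(i) A bi-Lipschitz map $\Phi$ takes an open neighborhood of $\bar x$ onto an open ball of $R^n$, on which $f\circ\Phi^{-1}$ and all $g_i\circ\Phi^{-1}$ are convex and all $h_j\circ\Phi^{-1}$ are affine.*

*(ii) The error bound holds, and a bi-Lipschitz map $\Phi$ takes a compact neighborhood of $\bar x$ in $\mathcal F$ onto a convex subset of some $R^q$, on which $f\circ\Phi^{-1}$ is quasiconvex.*

*(iii) The error bound holds, and the sets $\mathcal F_t=\{x\in\mathcal F:f(x)\le t\}$, $t\ge f(\bar x)$, are uniformly prox-regular near $\bar x$. That is, there is $\rho>0$ such that*

$$(x-y)^T(y'-y)\le\frac{\|x-y\|}{2\rho}\|y'-y\|^2$$

*whenever $t\ge f(\bar x)$, $y$ is a nearest point of $\mathcal F_t$ to $x$, $y'\in\mathcal F_t$, and $x,y'$ are within $\rho$ of $\bar x$.*

Proof. In case (i), let $X$ be the preimage of a small closed ball about $\Phi(\bar x)$, and take $U\subset X$. In case (ii), let $X$ be the given neighborhood, and take $U$ so small that the error bound holds on $U$ and the nearest feasible points to points of $U$ lie in $X$. In both cases (19) holds and the sets $\Phi(S_t)$ are convex. Then (20) follows from the Lipschitz continuity of $\Phi^{-1}$.

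In case (iii), let $X$ be the set of feasible points within $\rho$ of $\bar x$. Let $U$ have radius at most $\rho/2$ and be small enough for the error bound. Then (19) holds. We use the familiar lifting $\Phi(x)=(x,\|x\|^2)$.

Let $x\in X\cap U$ with $x\notin S_t$, and let $y$ be a nearest point of $\mathcal F_t$ to $x$. Since $\bar x\in\mathcal F_t$, we have $\|x-y\|\le\rho/2$ and $y\in S_t$. The expression

$$\frac{(x-y)^T(y'-y)}{\|x-y\|}-\frac{\|y'-y\|^2}{2\rho}$$

is an affine function of $\Phi(y')$, with slope bounded independently of $x$ and $t$. It is nonpositive for $y'\in S_t$, and at least $\|x-y\|/2$ for $y'=x$. This gives (20). ∎

We are ready for the main result. Its proof ends with a trapping argument of the kind used in [1].

**Theorem 2** *Assume (A1)–(A5), and suppose that (C) holds at some accumulation point $\bar x$ of $\{x^k\}$. Then*

$$\sum_{k=1}^\infty\|d^k\|<\infty ,$$

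*and the whole sequence $\{x^k\}$ converges to $\bar x$, which is a K-K-T point of Problem NLP.*

Proof. We have seen that $\bar x$ is a K-K-T point and that $\theta_k$ decreases to $\theta(\bar x)$. Let $\rho$ be the radius of $U$. Choose a ball $G$ that contains $X$, $U$ and all $y^k$ with $x^k\in U$. Then Lemma 4 holds with a single constant $A$ whenever $x^k\in U$.

Suppose that $\|x^k-\bar x\|\le\rho/2$ and that $\delta_k$ is below a sufficiently small fixed threshold. Then $y^k\in U$ by (9). Let $z^k$ be a nearest point of $X$ to $y^k$. By (10) and (19), $\|z^k-y^k\|\le\kappa A\delta_k^2$, so $z^k\in U$ as well. Since $\theta$ is Lipschitz on $G$, (9) and (10) give (15) after $A$ has been enlarged, independently of $k$. Condition (20) gives (16).

By discarding finitely many iterates we can make

$$R=\|x^1-\bar x\|+\sqrt{\theta_1-\theta(\bar x)}$$

as small as we wish, without changing $A$, $\kappa$ or $q$. Note that $\delta_k\le R$ for all $k$. Let $\bar k$ be the first index with $\|x^{\bar k}-\bar x\|>\rho/2$, or $\bar k=\infty$ if there is none. For small $R$, Lemma 5 gives $\sum_{k<\bar k}\delta_k\le CR$. If $\bar k$ were finite, we would have

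$$\|x^{\bar k}-\bar x\|\le(1+AC)R\le\rho/2$$

for small $R$, contrary to its definition. Hence $\bar k=\infty$ and $\sum_k\|d^k\|\le ACR$.

Since $\alpha_k\le1$, the sequence $\{x^k\}$ is a Cauchy sequence. Its limit is the accumulation point $\bar x$. ∎

Under the hypotheses of [18] an accumulation point exists. Theorem 2 and Lemma 6(i) then show that, for every convex problem, the iterates converge to an optimal solution along a path of finite length. With globally Lipschitz gradients the level set need not be compact, and the bound is uniform.

**Theorem 3** *Assume (A2)–(A5). Let $f$ and all $g_i$ be convex, with gradients that are $M_3$-Lipschitz on $R^n$, and let $h$ be affine. Suppose that $\theta$ attains its minimum $\theta^*$ at a point $\bar x$, and put $R=\|x^1-\bar x\|+\sqrt{\theta_1-\theta^*}$. Then $\{x^k\}$ converges to an optimal solution of Problem NLP, and*

$$\sum_{k=1}^\infty\|d^k\|\le CR,\qquad\sum_{k=1}^\infty(\theta_k-\theta^*)\le CR^2,$$

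*where $C$ depends only on $n,M_1,M_2,M_3,r,\nu,\tau$ and $\varepsilon_1,\dots,\varepsilon_4$. In particular, $\theta_k-\theta^*\le CR^2/k$ and $\theta_k-\theta^*=o(1/k)$.*

Proof. Lemma 4 holds with $G=R^n$. Since $\theta$ is convex, Lemma 5 applies with $X=R^n$, $\Phi$ the identity, $\kappa=1$, $z^k=x^k$ and $\bar k=\infty$. It gives $\sum\delta_k\le C'R$, and the first bound follows from (9). The sequence therefore converges. Its limit is a K-K-T point, and so it is optimal.

We also have $\|x^k-\bar x\|\le(1+AC')R$ and $\delta_k\le R$. As $\ell_k$ is convex and $\ell_k(\bar x)\le\theta^*$,

$$\theta_k-\theta^*\le\Gamma_k+\|\nabla\ell_k(x^k)\|\,\|x^k-\bar x\|\le A(2+AC')R\,\delta_k .$$

Summing gives the second bound. The last two assertions follow because $\theta_k$ is decreasing. ∎

The constant produced by our induction grows very rapidly with $n$, and we do not know its true order. It must grow at least exponentially, as the following example shows.

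Take no constraints, $\varepsilon_1=\dots=\varepsilon_4=0$, $f(x)=\frac12\sum_ia_ix_i^2$ and $x^1=(1,0,\dots,0)^T$. Divide the iterations into phases $i=1,\dots,n-1$, followed by iterations with $B_k=I$. In phase $i$, let $B_k^{-1}$ be the identity matrix except for the block

$$\begin{pmatrix}1&-2\\-2&5\end{pmatrix}$$

in rows and columns $i$ and $i+1$. Then (A3) holds with $M_1=3-2\sqrt2$ and $M_2=3+2\sqrt2$, and unit steps are accepted if $0\le a_i\le M_1$ for all $i$.

If $a_i>0$ and $a_{i+1}=0$, phase $i$ keeps $2x_i+x_{i+1}$ constant and drives $x_i$ toward zero. Start with $a_1=M_1$, and choose in turn a long enough phase $i$ and a small enough $a_{i+1}>0$. By continuity, phase $i$ then ends with $x_{i+1}$ at least $3/2$ times the value that $x_i$ had at its start. The iterates thus reach distance $(3/2)^{n-1}$ from the unique minimizer, although $R\le2$. In particular, no dimension-free bound of Fejér type holds under (A3) alone.
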